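# Tree Trimming with Arbitrarily Nested Length Limits in $N^{O(1/\varepsilon)}L^{1+\varepsilon}$ Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree trimming selects a maximum-weight subtree of an $N$-node tree under a length limit $L$. Dynamic programming (DP) on a decision diagram solves it in time linear in $L$. This guarantee is lost once phrases, sentences or sections have length limits of their own: the dependence becomes $L^2$, or $L^{1.834}$ with recent convolution algorithms. We bring the exponent arbitrarily close to 1. Suppose that lengths are nonnegative integers, weights are real, and $m\ge 1$ subtrees, nested to any depth, have upper and lower length limits. For every fixed $k\ge2$, our deterministic algorithm finds an exact optimum in time $\tilde O(m^{k-1}NL+m^kL^{1+1/k})$. This gives $N^{O(1/\varepsilon)}L^{1+\varepsilon}$ for every fixed $\varepsilon>0$, and $L^{1+o(1)}N\log N$ when $m=L^{o(1)}$. Under the Strong Exponential Time Hypothesis, the exponent of $L$ cannot be less than 1. The method applies to every acyclic DP built from choices, sums of subproblems and interval tests on one nonnegative integer length. It improves on convolution when $L$ is large compared with $N$ and $m$.

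## 1 Introduction

Several summarization methods represent a text as a tree and keep its best subtree of length at most $L$ (Filippova and Strube, 2008; Hirao et al., 2013; Kikuchi et al., 2014). Nishino et al. (2015) solved these problems exactly in $O(NL\log N)$ time. They encode the feasible subtrees as a zero-suppressed binary decision diagram (ZDD) and pass one array, indexed by length, through the diagram. Two arrays are never merged, so the time is linear in $L$.

A single limit is often not enough. A compressed sentence should not be too short, and one section should not fill the summary. Nishino et al. propose adding such constraints to the ZDD. For a minimum of $\theta$ words per sentence, they state a size bound that is $\theta$ times larger. A counter for a general length limit may need about $L$ values, which makes the running time quadratic in $L$. The alternative is to merge an array at every limited subtree by $(\max,+)$-convolution. With $m$ local limits this takes $\tilde O(NL+mL^\rho)$ time, where $\rho$ is the exponent of convolution. The best value we know for weights of ordinary precision is $\rho=1.834$ (see Sect. 8).

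In this paper, we show that local limits do not force us to pay the exponent of convolution. We allow an upper and a lower limit on any $m$ subtrees, with no restriction on their nesting. For nonnegative integer lengths, real weights and every fixed $k\ge2$, we find an exact optimum in time

$$\tilde O\big(m^{k-1}NL+m^kL^{1+1/k}\big),$$

where $\tilde O$ hides powers of $\log N$ and $\log L$. The exponent of $L$ can thus be made $1+\varepsilon$ for any $\varepsilon>0$. This is optimal up to $\varepsilon$ under the Strong Exponential Time Hypothesis (SETH), even without local limits. The result covers all three tree trimming problems, and also knapsack with a hierarchy of group budgets.

The algorithm rests on two ideas. The first concerns $k+1$ independent subproblems. In an optimal way of dividing a length among them, every $k$ of them also divide their own total optimally. By the Loomis–Whitney inequality, only $(L+1)^{1+1/k}$ divisions can have this property, and a database join lists them. Limits destroy independence, since a better division may violate a limit higher in the tree. The second idea removes this obstacle. We record roughly how far each subproblem is from its limit, and we always open the one that is farthest. We prove that every limit opened earlier then holds automatically. A table therefore describes at most $k$ subproblems and remembers none of their ancestors.

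The polynomial in $m$ has degree $O(1/\varepsilon)$, so the bound is not an improvement for all parameters. With $k=2$ it is polynomially better than the convolution bound when, for example, $N\le L^{0.8}$ and $m\le L^{0.3}$. This is the regime of finely measured lengths, such as durations, display widths or costs. If every unit has length 1, ordinary bottom-up DP already takes $O(NL)$ time. Our results are theoretical, and we report no experiments.

## 2 Tree Trimming Problems with Local Limits

Let $D=\{e_1,\dots,e_N\}$ be the textual units, which we call words. Word $e_i$ has a real weight $w_i$ and an integer length $l_i\ge0$. We write $w(T)$ and $l(T)$ for sums over $T\subseteq D$. We assume $N,L\ge2$. Time is measured on a RAM that adds and compares weights at unit cost.

**Nested trees.** The input has a rooted *outer tree* whose nodes are sentences. Each sentence is a rooted *inner tree* of words, some of which are *candidate roots*. A nonempty *selection* consists of a subtree of the outer tree that contains its root, together with a connected set of words in each chosen sentence. The top node of each such set must be a candidate root. The empty selection is also allowed.

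This is the formulation of Kikuchi et al. (2014). With one sentence it is the multi-rooted problem used for sentence compression. If, in addition, only the root is a candidate, it is the rooted problem used for sentence extraction. It therefore suffices to treat nested trees.

**Local limits.** For a word $v$, let $D_v$ consist of $v$ and its descendants. For a sentence $v$, let $D_v$ consist of the words of $v$ and of all sentences below it. Some $m\ge1$ nodes $v$ are *limited* and have an integer interval $[\alpha_v,\beta_v]$. The problem is

$$
\begin{aligned}
&\text{Maximize } w(T)\text{ over selections }T\\
&\text{subject to } l(T)\le L,\\
&\qquad \alpha_v\le l(T\cap D_v)\le\beta_v\ \text{ for each limited } v \text{ with } T\cap D_v\ne\emptyset .
\end{aligned}\tag{1}
$$

**Hierarchical knapsack.** Consider a knapsack problem in which groups of items have their own budgets, and any two groups are disjoint or nested. Make each group, and the set of all items, a tree node of length and weight zero. This gives a rooted instance of Eq. (1).

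## 3 ZDDs with Products and Windows

A ZDD (Minato, 1993) builds a set by a sequence of binary choices. We add two operations: solving two subproblems together, and testing the length of a subproblem. A *circuit* is a sequence of gates of three kinds, in which every input of a gate is an earlier gate.

- The *terminal* $\top$ has no input.
- A *choice gate* has at most two edges. Each leads to an input and carries an integer length $l\ge0$ and a real weight. An unlabeled edge has length and weight zero.
- A *product gate* has a first and a second input.

Any gate may also have a *window*, which is an interval of integers. We give $\top$ the window $[0,0]$.

A *derivation* of a gate $g$ is an ordered tree whose nodes are labeled by gates, with $g$ at the root. A terminal node is a leaf. A choice node selects one edge and has one child, labeled by the corresponding input. A product node has two children, labeled by its inputs. The length and weight of a node are the sums over the edges selected in its subtree. We require the length of every node to lie in the window of its gate, if there is one.

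The *profile* $F_g(a)$ is the largest weight of a derivation of $g$ of length $a$, for $0\le a\le L$. It is $-\infty$ if there is no such derivation. Since lengths are nonnegative, we may intersect all windows with $[0,L]$.

**Breaking ties.** Different tables must break ties consistently. The *code* of a derivation lists its choices in pre-order, one bit per choice node. Among derivations of one gate, no code is a proper prefix of another. Of two derivations with the same gate and length, the *better* one has the larger weight or, at equal weight, the lexicographically smaller code. Let $d_g(a)$ be the best derivation of $g$ of length $a$.

Every subtree of a best derivation is best for its own gate and length. Otherwise we could replace it, which changes the length of no node outside it.

Let $\operatorname{rank}_g(a)$ be the position of the code of $d_g(a)$ among the codes of all best derivations of $g$. We never store codes. Once the top step of each $d_g(a)$ is known, sorting gives the ranks. At a choice gate we sort by the selected edge and then by the rank of the child. At a product gate we sort by the pair of ranks of the children.

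**Splits.** A *split* for a sequence of gates $(g_1,\dots,g_r)$ is a vector $x=(x_1,\dots,x_r)$ such that every $F_{g_i}(x_i)$ is finite and the *total* $\sum_i x_i$ is at most $L$. Of two splits with the same total, the better one has the larger value of $\sum_i F_{g_i}(x_i)$. Ties go to the lexicographically smaller vector $(\operatorname{rank}_{g_i}(x_i))_i$.

For a product gate $g$ and a length $c$ allowed by its window, $d_g(c)$ is given by the best split of total $c$ for its two inputs. Finding these splits is the only expensive step in evaluating a circuit.

## 4 Dynamic Programming Algorithm

Fix an integer $k\ge2$. We first cut every window into intervals called *pieces*. The *width* of a piece $J$ is $\omega(J)=\max J-\min J$.

**Proposition 1.** *Every window $I\subseteq[0,L]$ can be partitioned into $O(k\log L)$ pieces with the following property. If $a\in J$ and $a'$ is an integer with $|a'-a|\le k\,\omega(J)$, then $a'\in I$.*

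*Proof.* Let $I=[\alpha,\beta]$ and $\mu=\lfloor(\alpha+\beta)/2\rfloor$. Cut $[\alpha,\mu]$ from the left. The piece that starts at $\alpha+s$ ends at $\min(\mu,\alpha+s+\lfloor s/k\rfloor)$. Then $k\,\omega(J)\le s$, and every point of the piece is at distance at least $s$ from both $\alpha$ and $\beta$. Cut $[\mu+1,\beta]$ symmetrically from the right. In each half, the next value of $s$ exceeds $s(1+1/k)$, which bounds the number of pieces. ∎

A gate without a window has the single piece $[0,L]$, whose width we define to be $\infty$. A *part* is a pair $(g,J)$ of a gate and one of its pieces. Its width is that of $J$.

The tables of our algorithm are indexed by sequences $\pi=((g_1,J_1),\dots,(g_r,J_r))$ of at most $k$ parts. A vector $x$ *fits* $\pi$ if $x_i\in J_i$ for all $i$. A table holds at most one fitting split for each total, and thus has at most $L+1$ entries.

A *refinement* of $\pi$ at position $i$ replaces the $i$-th part in one of two ways.

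- If $g_i$ is a choice gate, we pick one of its edges and substitute a part of the corresponding input.
- If $g_i$ is a product gate, we substitute a part of its first input followed by a part of its second input.

A vector $y$ for the refinement is *merged* into a vector for $\pi$. In the first case we add the length of the edge to the new coordinate. In the second we add the two new coordinates together. A subscript $-j$ denotes deletion of position $j$.

**Algorithm 1** Dynamic Programming Algorithm

```
Input:  a circuit, a limit L, an integer k ≥ 2
Output: F_g for every gate g

 1: for each gate g, in order, do
 2:   if g is ⊤ or a choice gate then
 3:     find the top step of every d_g(c) directly
 4:   else
 5:     collect TABLE(p', p'') for all parts p' of the first
          input and all parts p'' of the second input
 6:     for each c allowed at g, take the best split of total c
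 7:   record F_g and compute rank_g

procedure TABLE(π)                        (results are memoized)
 8: if every part of π has width 0 then
 9:   return the vector that fits π if it is a split, else ∅
10: let (g_i, J_i) be the first part of maximum width;  X ← ∅
11: for each refinement π' of π at position i do
12:   if π' has at most k parts then  Y ← TABLE(π')
13:   else Y ← { y : y_{-j} ∈ TABLE(π'_{-j}) for j = 1,...,k+1 }
14:   for each y ∈ Y do
15:     merge y into x
16:     if x_i ∈ J_i and the total of x is at most L then add x to X
17: return the best split in X for each total
```

The recursion terminates. If gates are identified with their positions in the circuit, the sum $\sum_i3^{g_i}$ decreases in every call. While gate $g$ is processed, only earlier gates occur in tables, so their profiles and ranks are available.

By induction, every entry of $\mathrm{TABLE}(\pi)$ is a split that fits $\pi$. Indeed, the merged coordinate $x_i$ is attained by derivations of the inputs of $g_i$, and it passes the window because $x_i\in J_i$.

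We do not claim that a table contains the best fitting split for every total. We prove that it contains those splits that a best derivation needs.

Fix a product gate $g$ and a best derivation $d=d_g(c)$. For a node $u$ of $d$, let $a(u)$ be its length, $J(u)$ the piece of its gate that contains $a(u)$, and $\omega(u)$ the width of this piece. A *frontier* is a nonempty set $A$ of non-root nodes of $d$, none of which is an ancestor of another. Listing its members from left to right gives a sequence of parts $\pi(A)$ and a split $a(A)$.

Every proper ancestor $v$ of a member of $A$ divides $A$ into two *sides*: the members below $v$, and the remaining members. A side is *narrow for $v$* if each of its members has width at most $\omega(v)$. An empty side is narrow. We call $A$ **safe** if every such $v$ has a narrow side.

**Proposition 2.** *The two children of the root form a safe frontier. Every nonempty subset of a safe frontier is safe. If $A$ is safe and $u\in A$ is a non-leaf of maximum width in $A$, then replacing $u$ by its children gives a safe frontier.*

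*Proof.* For the root, the side not below it is empty. Taking a subset only removes ancestors and shrinks sides. This proves the first two claims.

For the third, the only new ancestor is $u$. The side not below $u$ is narrow for $u$, because $u$ has maximum width.

Now let $v$ be an old ancestor. The children of $u$ join the side that contained $u$, and the other side is unchanged. We claim that this unchanged side is narrow for $v$. One of the two sides was narrow before the replacement. If it was the side without $u$, we are done. If it was the side with $u$, then $\omega(u)\le\omega(v)$. Every member of $A$ then has width at most $\omega(v)$, so the side without $u$ is narrow too. ∎

**Proposition 3.** *If $A$ is safe and $|A|\le k$, then $a(A)$ is the best among all splits that fit $\pi(A)$ and have the same total.*

*Proof.* Suppose that such a split $x$ is better. For each $u\in A$, replace the subtree at $u$ by the best derivation of the same gate with length $x_u$. The length of the root is still $c$.

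We check the windows. Outside the new subtrees, only proper ancestors of members of $A$ can change length. Let $v$ be such an ancestor with a window. Since the two splits have the same total, its length changes by

$$\Delta=\sum_{u\in A\text{ below }v}(x_u-a(u))=-\sum_{u\in A\text{ not below }v}(x_u-a(u)).$$

Both $x_u$ and $a(u)$ lie in $J(u)$, so each term has absolute value at most $\omega(u)$. One of the two sums ranges over a narrow side, which gives $|\Delta|\le k\,\omega(v)$. By Proposition 1, the new length of $v$ lies in its window. The new tree is therefore a derivation.

The old subtrees were best derivations, so the change in weight equals the difference between the values of $x$ and $a(A)$. If it is positive, the new derivation is better than $d$. If it is zero, consider the leftmost $u$ with $x_u\ne a(u)$. Its new subtree has smaller rank. The two complete codes first differ inside this subtree, so the new derivation is again better. Both cases contradict the choice of $d$. ∎

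**Proposition 4.** *Alg. 1 computes every profile correctly.*

*Proof.* Suppose that all gates before $g$ have been processed correctly. Terminals and choice gates are immediate. Let $g$ be a product gate and $d=d_g(c)$. We prove that

$$a(A)\in\mathrm{TABLE}(\pi(A))\quad\text{for every safe frontier } A \text{ with } |A|\le k,$$

by induction on the total number of nodes in the subtrees rooted at $A$.

If all widths are zero, line 9 returns $a(A)$. Otherwise line 10 selects a member $u$ of maximum width. Its width is positive, so it is not a terminal. Let $A'$ be obtained by replacing $u$ by its children. It is safe by Proposition 2, and $\pi(A')$ is one of the refinements considered.

If $|A'|\le k$, induction gives $a(A')\in Y$ in line 12. If $|A'|=k+1$, each of its $k$-element subsets is safe and has fewer nodes in its subtrees than $A$. Induction on these subsets gives $a(A')\in Y$ in line 13. In both cases merging produces $a(A)$, which passes line 16. By Proposition 3, it survives line 17.

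Apply this statement to the two children of the root. Line 5 then collects the top split of $d$. All collected vectors are splits, so line 6 selects that one. If $c$ is allowed at $g$ but has no derivation, no split of total $c$ exists, and $F_g(c)=-\infty$ is recorded. ∎

As an example, take $k=2$ and two sentences, each with window $[0,100]$. Suppose that the best derivation gives them lengths 70 and 95. Their pieces are $[61,74]$ and $[94,96]$, so the algorithm opens the first sentence. Any competitor that keeps the total at 165 and the second length in its piece gives the first sentence a length in $[69,71]$. The first limit can thus be forgotten. Opening the second sentence would not work: a competitor could shorten the first to 61 and lengthen the second to 104.

## 5 Join Sizes and Running Time

Line 13 is a Loomis–Whitney join. The following bound is due to Ngo et al. (2018), and is an algorithmic form of the inequality of Loomis and Whitney (1949). We include a proof along the lines of Ngo et al. (2013).

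**Proposition 5.** *For $i=1,\dots,k+1$, let $R_i$ be a set of at most $M$ vectors on the coordinates other than $i$, where $M\ge2$. The set $\{y: y_{-i}\in R_i\text{ for all }i\}$ has at most $M^{1+1/k}$ members. It can be listed in time $k^{O(1)}M^{1+1/k}\log M$.*

*Proof.* For a prefix $s=(y_1,\dots,y_{j-1})$, let $R_i[s]$ be the vectors of $R_i$ that agree with $s$ on their common coordinates. After lexicographic sorting, $R_i[s]$ is a contiguous range that can be found by binary search. Put

$$\Phi(s)=\prod_{i=1}^{k+1}|R_i[s]|^{1/k}.$$

Coordinate $j$ does not occur in $R_j$. Hölder's inequality, applied to the other $k$ factors, gives

$$\sum_{y_j}\Phi(s,y_j)=|R_j[s]|^{1/k}\sum_{y_j}\prod_{i\ne j}|R_i[s,y_j]|^{1/k}\le\Phi(s).$$

Hence the sum of $\Phi$ over all prefixes of any one length is at most $M^{(k+1)/k}$.

We extend prefixes one coordinate at a time, keeping only those with $\Phi>0$. To extend $s$, scan the smallest $R_i[s]$ with $i\ne j$ and try each value of $y_j$ that occurs there. Its size is at most the geometric mean of these $k$ sizes, which is at most $\Phi(s)$. Thus at most $M^{1+1/k}$ values are scanned for each coordinate, each at cost $k^{O(1)}\log M$. The surviving vectors of length $k+1$ are exactly the required ones. ∎

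We call a circuit *ZDD-like* if every product gate has at least one input with a window.

**Theorem 1.** *Consider a circuit with $S$ gates, of which $p$ are product gates. Let $t$ be the number of gates with a window, including $\top$, if the circuit is ZDD-like. Let $t=S$ otherwise. For every $k\ge2$, Alg. 1 computes all profiles up to $L$ in time*

$$(k\log L)^{O(k)}\;t^{k-1}\big(SL+pL^{1+1/k}\big).$$

*Proof.* Correctness is Proposition 4. Let $q=O(k\log L)$ bound the number of pieces of a gate.

In a ZDD-like circuit, every sequence passed to TABLE has at most one gate without a window. This holds in line 5, and deleting a part preserves it. If such a gate is present, it has width $\infty$ and is the one refined. A refinement introduces at most one such gate, so the claim follows by induction.

Call the first part of maximum width the *active* part of a sequence. For either kind of circuit, each other part is one of at most $tq$ possibilities. Hence at most $k^2q(tq)^{k-1}$ sequences have a given gate in their active part. Their tables can be addressed directly.

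A sequence whose widths are all zero costs $O(k)$. Otherwise, if the active gate is a choice gate, there are at most $2q$ refinements, each with at most $L+1$ entries. If it is a product gate, there are at most $q^2$ refinements. Each costs $k^{O(1)}L^{1+1/k}\log L$, by Proposition 5 with $M=L+1$. Summing over the active gates gives the bound, which also covers lines 1–7. ∎

Storing the top step of every $d_g(c)$ lets us recover a best derivation by backtracking.

## 6 Efficient Circuit Construction

It remains to express Eq. (1) as a circuit. We adapt the heaviest-last order of Yasuda et al. (2014) and Nishino et al. (2015).

**Proposition 6.** *The selections that satisfy the local limits are exactly the word sets of the derivations of a ZDD-like circuit with $O(N\log N)$ gates, $O(m\log N)$ product gates and $O(m)$ windows. The circuit can be built in $\tilde O(N)$ time.*

*Proof.* Write $\cup$ for a choice, using several binary gates when necessary, and $\times$ for a product. For a word $v$, write $v\cdot z$ for a one-edge choice gate that leads to $z$ and carries the length and weight of $v$.

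We define gates $\mathrm{Top}(v,z)$ and, for words, $\mathrm{Any}(v,z)$. Each derives a nonempty valid choice of words in $D_v$ together with a derivation of the *continuation* $z$. In $\mathrm{Top}$, the top node of the choice is $v$. In $\mathrm{Any}$, it is any candidate root in $D_v$. Gates are built on demand, and repeated requests share one gate.

Let $v_1,\dots,v_b$ be the children of $v$, with a child of largest subtree last. Set

$$z_{b+1}=z,\qquad z_i=z_{i+1}\cup\mathrm{Top}(v_i,z_{i+1}),\qquad \mathrm{Kids}(v,z)=z_1 .$$

The following gates ignore the limit at $v$ itself:

$$
\begin{aligned}
\mathrm{Top}^\circ(v,z)&=v\cdot\mathrm{Kids}(v,z)&&\text{for a word } v,\\
\mathrm{Top}^\circ(v,z)&=\mathrm{Any}(r_v,\mathrm{Kids}(v,z))&&\text{for a sentence } v \text{ with inner root } r_v,\\
\mathrm{Any}^\circ(v,z)&=\mathrm{Top}(v,z)\cup\textstyle\bigcup_i\mathrm{Any}(v_i,z)&&\text{for a word } v.
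\end{aligned}
$$

In the last line, $\mathrm{Top}(v,z)$ is omitted unless $v$ is a candidate root. If $v$ is not limited, let $\mathrm{Top}=\mathrm{Top}^\circ$ and $\mathrm{Any}=\mathrm{Any}^\circ$. If $v$ is limited, let

$$\mathrm{Top}(v,z)=\langle\mathrm{Top}^\circ(v,\top)\rangle\times z,\qquad \mathrm{Any}(v,z)=\langle\mathrm{Any}^\circ(v,\top)\rangle\times z .$$

Here $\langle g\rangle$ is a choice gate with one unlabeled edge to $g$ and with window $[\alpha_v,\beta_v]$. The output gate is $\top\cup\mathrm{Top}(r,\top)$, where $r$ is the outer root. Induction from the leaves shows that the gates derive the stated sets. The circuit is ZDD-like and has at most $2m+1$ windows.

We now count continuations. By induction from the root, $\mathrm{Top}$ is requested with one continuation for each sentence, and $\mathrm{Any}$ with one continuation for each word. For a word $v$, let $Z(v)$ contain all continuations used with $\mathrm{Top}^\circ(v,\cdot)$ or $\mathrm{Any}^\circ(v,\cdot)$. If $v$ is limited or is an inner root, then $|Z(v)|=1$.

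Let $v_i$ be a child of $v$ that is not limited. The continuation of $\mathrm{Any}^\circ(v_i,\cdot)$ belongs to $Z(v)$. The gate $\mathrm{Kids}(v,z)$ passes $z$ unchanged to the last child and one new continuation to each other child. Thus $Z(v_b)\subseteq Z(v)$, and $|Z(v_i)|\le|Z(v)|+1$ for $i<b$.

A child other than the last has at most half of its parent's subtree. Therefore $|Z(v)|\le1+\log_2N$ for all $v$. Each node consequently accounts for $O(\log N)$ gates, and only limited nodes account for product gates. ∎

**Theorem 2.** *For every $k\ge2$, the problem of Eq. (1), with nonnegative integer lengths and real weights, can be solved exactly and deterministically in time*

$$(k\log L)^{O(k)}\;m^{k-1}\big(NL+mL^{1+1/k}\big)\log N ,$$

*in addition to the $\tilde O(N)$ construction time. In particular, Alg. 1 takes*

1. *$N^{O(1/\varepsilon)}L^{1+\varepsilon}$ time for every fixed $\varepsilon\in(0,1]$, whatever the number and nesting of the limits;*
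2. *$L^{1+o(1)}N\log N$ time if $m=L^{o(1)}$.*

*Proof.* Apply Theorem 1 to the circuit of Proposition 6, and maximize the output profile over $0,\dots,L$. A derivation has $O(N)$ nodes, so backtracking is negligible.

For the first statement, use $m\le2N$ and $k=\lceil2/\varepsilon\rceil$. For the second, put $\lambda=\log(2m\log L)$ and $k=\max(2,\lceil\sqrt{(\log L)/\lambda}\,\rceil)$. The factor that multiplies $NL\log N$ is then

$$2^{O(k\lambda+(\log L)/k)}=2^{O(\lambda+\sqrt{\lambda\log L})}=L^{o(1)}.\qquad∎$$

Abboud et al. (2019) proved that, under SETH, Subset Sum with $N$ numbers and target $L$ has no $L^{1-\varepsilon}2^{o(N)}$-time algorithm for any $\varepsilon>0$. Subset Sum is tree trimming on a star with $w_i=l_i$. Under SETH, therefore, no polynomial dependence on $N$ allows an exponent of $L$ below 1.

## 7 Discussion

**Rewards that depend on length.** Suppose that a limited node earns a reward that is an arbitrary step function of $l(T\cap D_v)$ whenever $T$ meets $D_v$. Replace $\langle g\rangle$ by a choice among gates, one per step. Each has that step as its window and an edge to $g$ whose weight is the reward. Giving the choice itself the window $[0,L]$ keeps the circuit ZDD-like. Theorem 2 then holds with $m$ equal to the total number of steps and $N+m$ in place of $N$.

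**Other feasible families.** Theorem 1 does not use the input tree. It applies to any explicitly given parse forest, and to any ordered ZDD with nested limits along its order.

**Proposition 7.** *Let an ordered ZDD $Z$ represent the feasible sets, and let all lengths be positive integers. Suppose that the limited groups are intervals of its order, any two of which are disjoint or nested. For every fixed $\varepsilon\in(0,1]$, an optimal set can be found in $(N|Z|)^{O(1/\varepsilon)}L^{1+\varepsilon}$ time.*

*Proof.* Extend the groups to a binary hierarchy of intervals, from $D$ down to single words. For an interval $I$, consider nodes $z,z'$ such that $z'$ is a terminal or is labeled after $I$. Build a gate $g(I,z,z')$ for the paths from $z$ to $z'$ whose nodes other than $z'$ all have labels in $I$. This includes the empty path when $z=z'$.

For $|I|=1$, such a path has at most one edge. If $I$ splits into $I_1,I_2$, take the choice over $y$ of $g(I_1,z,y)\times g(I_2,y,z')$. Here $y$ ranges over the terminals and the nodes labeled after $I_1$. If $I$ has limits $[\alpha,\beta]$, replace each of its gates by a choice between two copies, with windows $[0,0]$ and $[\alpha,\beta]$. The output is the gate for $D$ from the root of $Z$ to its accepting terminal. There are $O(N|Z|^3)$ gates, and Theorem 1 applies. ∎

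**Very large lengths.** Exchanging lengths and weights gives an approximation scheme that respects every limit exactly.

**Proposition 8.** *Suppose that weights are nonnegative and all local limits are upper limits. For every fixed $\varepsilon\in(0,1]$ and any $\delta\in(0,1)$, a feasible selection of weight at least $(1-\delta)\mathrm{OPT}$ can be found with $N^{O(1/\varepsilon)}\delta^{-1-\varepsilon}$ arithmetic operations, independently of $L$.*

*Proof.* Take the circuit of Proposition 6, and give its output the window $[0,L]$. If $\mathrm{OPT}=0$, the empty selection suffices. Otherwise try each positive weight $w^*$ as the largest weight in an optimal selection. Delete the edges of heavier words, and give $e_i$ the score $s_i=\lfloor Nw_i/(\delta w^*)\rfloor$. Rounding loses at most $\delta w^*\le\delta\,\mathrm{OPT}$, so it suffices to maximize the score. Scores of selections are at most $U=\lceil N^2/\delta\rceil$.

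Build a new circuit with limit $U$. Replace each edge for $e_i$ by a chain of $O(\log U)$ choice gates that contributes weight $-l_i$ and any length from $0$ to $s_i$. We choose its windows in gate order so as to maintain this invariant: $-F_g(x)$ is the least original length of an original derivation of $g$ with score at least $x$.

Choices and products preserve the invariant. At a gate with original upper limit $\beta$, first compute the profile without a window. The function $-F_g$ is nondecreasing, so $\{x:-F_g(x)\le\beta\}$ is an interval, possibly empty. Make it the new window. This preserves the invariant, because some derivation of score at least $x$ meets the limit exactly when the shortest one does.

The largest $x$ with a finite output value is the optimal score. Its best derivation meets all original limits, since each of its subtrees is best. We have applied Theorem 1 polynomially many times, to circuits with $\tilde O(N\log U)$ gates and limit $U$. Taking $k=\lceil2/\varepsilon\rceil$ gives the bound. ∎

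## 8 Related Work

Running times linear in $L$ for rooted subtrees go back to Johnson and Niemi (1983) and Cho and Shaw (1997). Nishino et al. (2015) extended them to multi-rooted and nested trees. Kumabe et al. (2018) asked which other constraints allow a linear dependence. They obtained $O(N^{\log_2(1+\Delta)}L)$ time for tree automata with $\Delta$ distinct tuples of child states. This is polynomial only for bounded $\Delta$, whereas an automaton that tracks a local length has a number of states that grows with $L$.

Nested budgets appear in participatory budgeting, where Jain et al. (2021) solve the hierarchical case by DP. They also appear in access network expansion, for which Flippo et al. (2000) give a DP that is quadratic in the capacity. Doron-Arad et al. (2023) give an approximation scheme for one budget together with nested cardinality constraints. To our knowledge, no published exact algorithm for arbitrary nested length limits has a smaller exponent of $L$ than general convolution while remaining polynomial in $N$.

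Convolution was long conjectured to need quadratic time (Cygan et al., 2019). Alman and Vassilevska Williams (2026) refuted this, and Chan et al. (2026) gave a simpler algorithm. Zhou (2026) reports the exponent 1.834, due to Liu. He also reports an exponent of $3/2$, due to Xu, when unbounded integers can be added at unit cost. We use none of these algorithms, and the weights we compute for Theorem 2 are sums of $O(kN)$ input weights. Our result does not speed up the convolution of arbitrary arrays, whose description alone needs about $L$ gates.

Several of our ingredients are known. Circuits without windows are the usual hypergraph form of DP, and are close to decomposable negation normal form (Darwiche, 2001). The join algorithm belongs to Ngo et al. (2013, 2018). Consistent tie-breaking, combined with the optimality of parts of an optimal solution, underlies the support bounds of Eisenbrand and Shmonin (2006) and the witness propagation of Deng et al. (2023). Our contribution is the safe-frontier argument, which makes such joins valid under any number of nested limits.

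## 9 Conclusion

We have shown that tree trimming with integer lengths and arbitrarily nested upper and lower limits can be solved exactly in $N^{O(1/\varepsilon)}L^{1+\varepsilon}$ time. With $L^{o(1)}$ local limits, the time is within a factor $L^{o(1)}$ of the ZDD bound for a single limit. The exponent of $L$ is optimal up to $\varepsilon$ under SETH. We do not know whether the degree of the polynomial in the number of limits must grow as $\varepsilon$ decreases.
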